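# THE EXACT PRICE OF A DISTRIBUTION-FREE GUARANTEE IN SEQUENTIAL AGE REPLACEMENT

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: Primary 90B25; Secondary 62L05, 62L20.

Keywords and phrases: age replacement policy, adaptive control, asymptotic efficiency, censoring, regret, stochastic approximation.

## ABSTRACT

A known number $n$ of units are operated in turn, and each is given a replacement age, at most $b$, chosen from the censored record of its predecessors. Call a policy $(B,\delta)$-safe if its regret exceeds $B$ with probability at most $\delta$, for every life distribution whose optimal cost rate is below a known bound. We determine what safety costs when the life distribution $F$ has a unique, nondegenerate optimal age and is smooth near it. The least expected regret of a safe policy is asymptotic to $\Gamma(F)\log(1/\delta)\sqrt{n/B}$, with $\Gamma(F)$ in closed form. This holds when $\sqrt{n\log(1/\delta)}\ll B\le n^{1-p}$ for some $p>0$, $\delta$ is at most a negative power of $n$, and $F$ has enough derivatives relative to $B$ and $\delta$. One policy attains the bound at all such $F$, and every safe policy that attains it overshoots the optimal age according to the same universal profile. In particular, worst-case expected regret $O(\sqrt n)$ forces regret of order at least $n^{1/4}$ at each such $F$. These two orders can be attained together up to logarithmic factors.

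## §1 Introduction and Summary

Let $X_1,X_2,\dots$ be independent positive lifetimes with $F(t)=P(X_i<t)$ and $S=1-F$. Unit $i$ is assigned an age $\tau_i\in(0,b]$, where $b$ is a known maximum service age. It is replaced at failure, for a cost $C_1$, or at age $\tau_i$, for a cost $C_2$, whichever is earlier. Here $C_1>C_2>0$, and we put $c=C_1-C_2$. The operator sees only the service time and the cost,
$$Z_i=\min(X_i,\tau_i),\qquad Y_i=C_2+c\,I\{X_i<\tau_i\}.$$
A policy chooses $\tau_i$ from earlier observations, possibly with randomization, and may depend on the horizon $n$.

A constant age $t$ has long-run cost rate
$$R(t)=\{C_2+cF(t)\}/\mu(t),\qquad \mu(t)=\int_0^tS(u)\,du \tag{1.1}$$
(Barlow and Proschan, 1965). Let $R^*$ be the minimum of $R$ on $(0,b]$. The excess cost of one unit and the *regret* of a policy are
$$\Delta(t)=C_2+cF(t)-R^*\mu(t)\in[0,C_1],\qquad D_n=\sum_{i=1}^n\Delta(\tau_i). \tag{1.2}$$
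Thus $ED_n=E\sum(Y_i-R^*Z_i)$ is the expected amount paid beyond the optimal rate.

Bather (1977) constructed a policy whose average cost tends to $R^*$ although $F$ is unknown. Frees and Ruppert (1985) used stochastic approximation to estimate the optimal age $\phi$ at the rate $n^{-r/(2r+1)}$, when the density has $r$ derivatives and $R'$ changes sign once. They measure cost only through its limiting average. Their $n$th stage overshoots the current estimate by a multiple of $n^{-1/(2r+1)}$, and for $r\ge2$ the squared overshoots add up to order $n^{(2r-1)/(2r+1)}$. Two aims lie behind this work: a policy should be reliable whatever $F$ may be, and it should be as cheap as possible for the smooth distributions that one expects to meet. We ask how cheap a reliable policy can be.

Fix a known $K$, and let $\mathbf F$ be the class of *all* life distributions with $R^*\le K$. It contains every $F$ with $\mu(b)\ge C_1/K$. A policy is **$(B,\delta)$-safe** if
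$$P_F(D_n>B)\le\delta\quad\text{for every }F\in\mathbf F. \tag{1.3}$$
For $F$ and $(B,\delta)$ as specified in §2 and §3, we prove
$$\inf_{\text{safe policies}}E_FD_n\;\sim\;\kappa\,\frac{c^2f(\phi)}{\sqrt{\Delta''(\phi)/2}}\;\log\frac1\delta\;\sqrt{\frac nB},\qquad \kappa=\frac{\sqrt{15}}{12}+\arctan\sqrt{\frac53}\approx1.2345. \tag{1.4}$$
The lower bound holds at each individual $F$, and a single policy attains it at all of them. So (1.4) plays the part in this nonparametric problem that the formula of Lai and Robbins (1985) plays for finitely many populations.

The cost in (1.4) comes from censoring. A unit removed at $\phi$ says nothing about later ages. A dip in the failure rate on an interval of length $\sqrt\epsilon$ beyond $\phi$, where $\epsilon=B/n$, can make $\phi$ suboptimal by $\epsilon$ per unit. To exclude it takes of order $\epsilon^{-3/2}\log(1/\delta)$ late replacements, each costing about $\epsilon$. Smoothness of the true $F$ cannot remove this expense.

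Several lines of work are related. Drent, Kapodistria and Boxma (2020) study Bayesian age replacement under censoring, and Ganesaraman and Kulkarni (2026) study regret for block replacement with finitely many intervals. Bounds of order $\sqrt n$, up to logarithms, are known for one-sided feedback in other settings (Cesa-Bianchi, Gentile and Mansour, 2015; Zhao and Chen, 2019). Simchi-Levi, Zheng and Zhu (2023) find the orders of the trade-off between expected regret and constraints like (1.3) for finitely many arms. Locatelli and Carpentier (2018) and Hadiji (2019) show that adaptation to smoothness has a polynomial minimax price in continuum-armed bandits. Bachoc, Cesari and Gerchinovitz (2021) and Zhao (2026) study the number of evaluations needed to certify the optimum of a Lipschitz function. Our lower bound uses the change of measure of Lai and Robbins, and leads to an allocation problem of the kind introduced by Graves and Lai (1997), which here has an explicit solution. We know of no earlier result of the form (1.4).

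In §2 we state the lower bound and the overshoot profile. §3 gives a procedure that attains the bound, §4 contains an example, and the proofs are in §5.

## §2 A lower bound

Let $r\ge2$ be an integer. Call $F\in\mathbf F$ **regular of order $r$** if

- $R$ has a unique minimizer $\phi$ in $(0,b]$, and $\phi<b$;
- near $\phi$, $F$ has a density $f$ with $r$ continuous derivatives;
- $a=\Delta''(\phi)/2>0$.

"Regular" alone means regular of order 2. Nothing further is assumed away from $\phi$. We have $cf(\phi)=R^*S(\phi)$, and this is positive, since $S(\phi)=0$ would make $R$ constant on $[\phi,b]$. If $z=f/S$ is the failure rate, then $a=cS(\phi)z'(\phi)/2$.

Let $B=B_n$ and $\delta=\delta_n$ be given sequences. Suppressing $n$, write
$$\epsilon=B/n,\qquad L=\log(1/\delta),\qquad \Theta=L/\sqrt\epsilon,\qquad \Gamma(F)=\kappa c^2f(\phi)/\sqrt a .$$

**Theorem 2.1**

Suppose that $\epsilon\to0$, $\liminf L>0$ and $L=o(n\epsilon^{3/2})$. For every sequence of $(B,\delta)$-safe policies and every regular $F$,
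$$\liminf_{n\to\infty}E_FD_n/\Theta\ \ge\ \Gamma(F).$$

To describe the case of equality, let $x_0=\sqrt{3/5}$ and define
$$v(x)=\begin{cases}\frac{32}5\sqrt{x_0x},&0\le x\le x_0,\\ 4x(1+x^2),&x\ge x_0,\end{cases}\qquad \nu=1/v, \tag{2.1}$$
$$\ell=\sqrt{\epsilon/a},\qquad M=2c^2f(\phi)L\ell/\epsilon^2. \tag{2.2}$$

**Theorem 2.2**

Under the assumptions of Theorem 2.1, suppose that $E_FD_n/\Theta\to\Gamma(F)$. Then, for every $x>0$,
$$E_F\,\#\{i\le n:\tau_i>\phi+x\ell\}\ \sim\ M\nu(x).$$

Thus $F$ and the guarantee determine only the scales $\ell$ and $M$. The shape of efficient experimentation is always the same.

## §3 The sequential procedure and asymptotic results

Fix an integer $r\ge2$. We use the following assumptions.

**A1.** $B\le n^{1-p}$ for some $p>0$, and $\liminf L/\log n>0$.

**A2.** $nL=o(B^2)$.

**A3.** $n^{1/(2r+1)}\log n=o(\Theta)$.

*Remarks:* A2 puts $B$ above the order $\sqrt{nL}$ of the random fluctuations of the cost. A3 makes the cost of locating $\phi$ negligible; we do not claim that it is necessary. Given A1, it holds with $r=2$ if $B=o(n^{3/5})$, and it always holds for some finite $r$.

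Define
$$\xi=\frac{L}{n\epsilon^2}+\frac{n^{1/(2r+1)}\log n}{\Theta}+\frac1{\log n},\qquad \omega=\log\frac1\xi,\qquad \eta=\frac1\omega .$$
Then $\omega\to\infty$ and $\omega\le\log\log n$. Every positive power of $\xi$ or $\epsilon$ is smaller in order than every power of $\eta$. Put
$$L_1=L+3\log\log n,\qquad L_2=L+3\log n,\qquad \gamma(m)=\sqrt{L_2/m},$$
and let $\Lambda$ be the set of powers of $1+\eta$ in $[1,n]$. For measurable $G:[0,t]\to[0,1]$, let
$$\rho(G)=\min\Big\{K,\ \inf_{0<s\le t}\frac{C_2+cG(s)}{\int_0^s(1-G)}\Big\}.$$
If $t=b$ and $G\le F\in\mathbf F$, then $\rho(G)\le R^*$. Hence a lower confidence band for $F$ gives a lower confidence bound for the optimal cost rate. We obtain such bands from two sampling devices.

**Blocks.** A block $(m,t)$ assigns age $t$ to $m$ units. It reveals their empirical distribution function $\hat F$ on $[0,t]$, and hence $\hat\mu(s)=\int_0^s(1-\hat F)$ and $\hat\Delta=C_2+c\hat F-\rho(\hat F)\hat\mu$. Its lower bound for $F$ on $[0,t]$ is $\hat F-\gamma(m)$.

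**Probes.** Let $N$ be positive, continuous and decreasing to zero on $[0,\infty)$. A probe $(t,N)$ uses a Poisson number of units, with mean $N(0)$. Their ages are $\min(t+U,b)$, where the $U$'s are independent and $P(U>s)=N(s)/N(0)$. Let $\Pi$ count the failure ages observed in $[t,b)$, and set
$$Q(s)=\max_{\lambda\in\Lambda}\frac1\lambda\Big\{\int_{[t,s)}\log\Big(1+\frac\lambda{N(y-t)}\Big)\Pi(dy)-L_1\Big\},\qquad t\le s\le b. \tag{3.1}$$
The most recent block will always be a block $(m,t)$ with the same $t$. The probe's lower bound for $F(s)$ is $\hat F(t)-\gamma(m)+Q(s)$. A *coarse probe of accuracy $\alpha$* has $N(s)=\omega L(s+\sqrt\alpha)^{-3}$.

After unit $i$, let $G_i$ be the pointwise maximum of $0$ and the bounds from all completed blocks and probes, truncated at $1$. Put $\rho_i=\rho(G_i)$.

**The schedule.** Let $m_0=\lceil L\epsilon^{-1/4}\rceil$ and $m_j=2^jm_0$. Let $J$ be the largest $j$ with $m_j\le n\omega^{-8}$, and put
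$$\alpha_j=\min\{1,\epsilon\sqrt{n/m_j}\},\qquad h_j=(\log n/m_j)^{1/(2r+1)}.$$
Take a bounded kernel $k$, vanishing off $[0,1]$, with $\int k=1$ and $\int y^ik(y)\,dy=0$ for $1\le i<r$.

*Step 0.* Run the block $(m_0,b)$, and let $t_1$ minimize $\hat\Delta$. With $q=\epsilon^{1/32}$, set
$$\hat a=\frac{\hat\Delta(t_1+q)-2\hat\Delta(t_1)+\hat\Delta(t_1-q)}{2q^2},\qquad \hat f=\frac{\hat F(t_1+q)-\hat F(t_1-q)}{2q}.$$
Define $\hat\ell$ and $\hat M$ by putting $\hat a,\hat f$ in place of $a,f(\phi)$ in (2.2).

*Step $j$, for $1\le j\le J$.* Run the block $(m_j,t_j)$, and then a coarse probe of accuracy $\alpha_j$ at $t_j$. Let $\hat f_j=(m_jh_j)^{-1}\sum k((t_j-X)/h_j)$, the sum being over the failures in the block. For $j<J$, update by
$$t_{j+1}=t_j-\frac1{2\hat a}\Big\{c\hat f_j-\frac{C_2+c\hat F(t_j)}{\hat\mu(t_j)}\,(1-\hat F(t_j))\Big\}. \tag{3.2}$$
This is a batched version of the Frees–Ruppert recursion with a one-sided kernel.

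*Closing step.* At $t_J$, run the *fine probe*
$$N^\sharp(s)=\frac{(1+\sqrt\eta)\,\hat M}{\eta+v(s/\hat\ell)}. \tag{3.3}$$
Using block $J$ and the current $\rho_i$, check whether
$$C_2+c\hat F(t_J)-\rho_i\hat\mu(t_J)\le(1-3\eta)\epsilon. \tag{3.4}$$
If not, run a *reserve probe*, which is a coarse probe of accuracy $\epsilon$ at $t_J$. In either case, give age $t_J$ to all remaining units.

**The monitor.** After each unit, compute
$$A_i=\sum_{l\le i}Y_l-\rho_i\sum_{l\le i}Z_l. \tag{3.5}$$
Switch permanently to the fall-back rule below as soon as $A_i>(1-\eta)B$. Switch also if the schedule becomes undefined, that is, if $\hat a\le0$, $\hat f\le0$, or one of $t_1\pm q$, $t_j$ lies outside $(0,b]$. Similar test-and-switch and budget devices appear in Bubeck and Slivkins (2012) and Wu et al. (2016).

**The fall-back rule.** This is successive elimination. Let $K_0=(c+Kb)(1+Kb/C_2)$ and $b_1=b$. In round $j$, run the block $(2^j,b_j)$. Let $b_{j+1}$ be the largest $s\in(0,b_j]$ with $\hat\Delta(s)\le K_0\gamma(2^j)$, or $b_j$ if there is none.

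The whole procedure stops after $n$ units. It uses no information about $F$.

**Theorem 3.1**

Assume A1–A3. The procedure is $(B,\delta)$-safe for all sufficiently large $n$.

**Theorem 3.2**

Assume A1–A3. For every $F$ that is regular of order $r$, the procedure satisfies
$$E_FD_n/\Theta\to\Gamma(F).$$
Consequently (1.4) holds for every such $F$.

There is a corresponding statement for guarantees on the expected regret.

**Corollary 3.3**

Let $1/2\le\beta<1$.

(i) If a sequence of policies has $\sup_{F\in\mathbf F}E_FD_n\le An^\beta$, then for every regular $F$,
$$E_FD_n\ge\{2/e-o(1)\}\,\Gamma(F)A^{-1/2}\,n^{(1-\beta)/2}.$$

(ii) Let $r\ge2$ and $1/(2r+1)<(1-\beta)/2$. There is a sequence of policies with $\sup_{F\in\mathbf F}E_FD_n\le n^\beta\log n+C_1$ for large $n$, such that for every $F$ regular of order $r$,
$$E_FD_n\sim\Gamma(F)\,n^{(1-\beta)/2}\sqrt{\log n}.$$

Taking $\beta=1/2$ and $r=2$ gives the $n^{1/4}$ law. Unlike (1.4), the corollary leaves a logarithmic gap. If lifetimes were revealed in full after replacement, then under A1–A3 a safe policy with expected regret $o(\Theta)$ at every $F$ regular of order $r$ would exist; see the end of §5. Thus the entire leading term in (1.4) is due to censoring.

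## §4 An example

Frees and Ruppert take $C_1=5$, $C_2=1$ and a Weibull distribution with scale $2$ and shape $2.2$. Then $\phi\approx.995$ and $R^*\approx1.904$. For $b\ge1$ and $K\ge2$, this distribution is regular of every order, and
$$f(\phi)\approx.384,\qquad a\approx.926,\qquad \Gamma(F)\approx7.88.$$

Suppose we require $D_n\le n^{.55}$ with probability at least $1-1/n$ throughout $\mathbf F$. The least expected regret for this Weibull distribution is then asymptotic to $\Gamma(F)\,n^{.225}\log n$. The scales of an efficient policy are $\ell\approx1.04\sqrt\epsilon$ and $M\approx12.8\,L\epsilon^{-3/2}$. The expected numbers of assigned ages exceeding $\phi$ by $\ell/4$, $\ell$ and $2\ell$ are asymptotically about $.355M$, $.125M$ and $.025M$.

These are limiting statements. The tuning in §3 was chosen for the proofs, and we make no claim about small samples.

## §5 Appendix

We first prove the results of §2 and then those of §3. Besides Bernstein's inequality, we use the following standard facts.

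- (Massart, 1990.) The empirical distribution function of $m$ independent observations satisfies $P(\sup|\hat F-F|>x)\le2e^{-2mx^2}$.
- (Ville.) A nonnegative martingale with mean one ever exceeds $e^x$ with probability at most $e^{-x}$.
- (Azuma–Hoeffding.) If martingale differences lie conditionally in intervals of length $d$, then one of the first $n$ partial sums exceeds $d\sqrt{nx}$ in absolute value with probability at most $2e^{-2x}$.
- For a Poisson process $\Pi$ with finite intensity measure $\pi$ and bounded $g$, $E\exp\int g\,d\Pi=\exp\int(e^g-1)\,d\pi$.
- The Kullback–Leibler divergence between two probability measures is at least the divergence between the laws they give to the indicator of any event.

Since $F$ is left-continuous, $\Delta$ is lower semicontinuous. For regular $F$ there are therefore constants $a_0,a_1>0$ such that
$$a_0(t-\phi)^2\le\Delta(t)\le a_1(t-\phi)^2\quad(0\le t\le b),\qquad \Delta(t)=a(t-\phi)^2+O(|t-\phi|^3). \tag{5.1}$$

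**Lemma 5.1**

Let $V(x)=\int_0^xv$. Then $V(x)\le(1+x^2)^2$, with equality for $x\ge x_0$, and $\int_0^\infty2x\nu(x)\,dx=\kappa/2$. If a measurable $\nu_*:(0,\infty)\to[0,\infty)$ satisfies
$$\int_0^x\frac{dy}{\nu_*(y)}\le(1+x^2)^2\quad\text{for all }x>0, \tag{5.2}$$
then $\int_0^\infty2x\nu_*(x)\,dx\ge\kappa/2$. Equality holds only if $\nu_*=\nu$ almost everywhere.

*Proof:* We have $V(x_0)=64/25=(1+x_0^2)^2$, so $V(x)=(1+x^2)^2$ for $x\ge x_0$. On $[0,x_0]$, $V$ is a multiple of $x^{3/2}$, and $(1+x^2)^2x^{-3/2}$ is minimized at $x_0$. This proves the first claim. Also,
$$\int_0^\infty4x\nu(x)\,dx=\frac{5x_0}{12}+\int_{x_0}^\infty\frac{dx}{1+x^2}=\kappa .$$

The function $w(x)=2x/v(x)^2$ is continuous, constant on $(0,x_0]$, and decreases to zero afterwards. By Fubini's theorem and (5.2),
$$\int_0^\infty\frac w{\nu_*}=\int_{x_0}^\infty(-w'(x))\int_0^x\frac{dy}{\nu_*(y)}\,dx\le\int_{x_0}^\infty(-w')V=\int_0^\infty wv=\frac\kappa2 .$$
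Finally, $2x\nu_*+w/\nu_*\ge2\sqrt{2xw}=4x\nu$, with equality only where $\nu_*=\nu$. Integrating this inequality completes the proof. □

**Proof of Theorems 2.1 and 2.2**

It suffices to consider subsequences along which $E_FD_n/\Theta$ has a finite limit. Define
$$\nu_n(x)=M^{-1}E_F\#\{i\le n:\tau_i>\phi+x\ell\}.$$
By (5.1), for fixed $x>0$,
$$E_F\#\{i\le n:|\tau_i-\phi|>x\ell\}\le\frac{E_FD_n}{a_0x^2\ell^2}=O(M)=o(n). \tag{5.3}$$
The $\nu_n$ are nonincreasing. By Helly's theorem we may therefore assume that they converge pointwise on $(0,\infty)$ to a finite $\nu_*$.

For fixed $A$, (5.1) gives $\Delta(\phi+x\ell)\ge(1-o(1))\,\epsilon\min(x,A)^2$, uniformly in $x\ge0$ with $\phi+x\ell\le b$. Hence $E_FD_n\ge(1-o(1))\,\epsilon M\int_0^A2x\nu_n$. Since $\epsilon M\kappa/2=\Gamma(F)\Theta$, Fatou's lemma yields
$$\lim\frac{E_FD_n}{\Theta}\ge\frac{2\Gamma(F)}\kappa\int_0^\infty2x\nu_*(x)\,dx. \tag{5.4}$$

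We now prove that $\nu_*$ satisfies (5.2). Fix $0<y_0<x$ and a bounded measurable $u\ge0$, supported in $[y_0,x]$, with $\int u>1+x^2$. Let $\theta=\epsilon/\{cf(\phi)\ell\}$, which tends to zero. Define a life distribution $\tilde F$ by
$$1-\tilde F(t)=S(t)\exp\Big\{\theta\int_0^tu\Big(\frac{s-\phi}\ell\Big)z(s)\,ds\Big\},$$
where the integrand is zero off the support of $u$. This multiplies the failure rate by $1-\theta u((t-\phi)/\ell)$. Quantities belonging to $\tilde F$ carry a tilde.

At $t'=\phi+x\ell$ we have $c\{F(t')-\tilde F(t')\}\sim\epsilon\int u$. Also $\tilde\mu(t')\ge\mu(t')$ and $\tilde\mu(t')\to\mu(\phi)$. Therefore
$$C_2+c\tilde F(t')-R^*\tilde\mu(t')\le\epsilon\Big\{x^2-\int u+o(1)\Big\}.$$
It follows that, for some $\zeta>0$ and all large $n$,
$$(R^*-\tilde R^*)\,\mu(\phi)\ge(1+3\zeta)\epsilon .$$
In particular $\tilde F\in\mathbf F$. The two distributions agree up to $\phi+y_0\ell$. Thus, for $|t-\phi|\le y_0\ell$ and large $n$,
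$$\tilde\Delta(t)=\Delta(t)+(R^*-\tilde R^*)\mu(t)\ge(1+2\zeta)\epsilon .$$

Let $\mathcal E$ be the event that at least $n/(1+\zeta)$ ages lie within $y_0\ell$ of $\phi$. On $\mathcal E$, the regret under $\tilde F$ exceeds $B$. Hence $P_{\tilde F}(\mathcal E)\le\delta$, whereas $P_F(\mathcal E)\to1$ by (5.3). So the divergence $\mathrm{KL}$ of the law of the record under $F$ from its law under $\tilde F$ satisfies
$$\mathrm{KL}\ge P_F(\mathcal E)L-o(1)=(1-o(1))L .$$

On the other hand, a unit with age $\tau$ contributes
$$\int_0^\tau\psi\big(\theta u((s-\phi)/\ell)\big)f(s)\,ds,\qquad \psi(y)=-\log(1-y)-y\sim y^2/2 .$$
By the chain rule and (2.2),
$$\mathrm{KL}=(1+o(1))\,\tfrac12\theta^2f(\phi)\ell M\int u^2\nu_n=(1+o(1))\,L\int u^2\nu_n .$$
Bounded convergence gives $\int u^2\nu_*\ge1$.

By rescaling, $(\int u)^2\le(1+x^2)^2\int u^2\nu_*$ for every bounded $u\ge0$ supported in $[y_0,x]$. Choose $u=1/(\nu_*+\zeta')$ on that interval, with $\zeta'>0$. Then $\int u^2\nu_*\le\int u$, so $\int u\le(1+x^2)^2$. Letting $\zeta'$ and $y_0$ decrease to zero proves (5.2).

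Lemma 5.1 and (5.4) prove Theorem 2.1. Under the hypothesis of Theorem 2.2, they show that every subsequential limit $\nu_*$ equals $\nu$ almost everywhere. Since $\nu_*$ is monotone and $\nu$ is continuous, the two are equal everywhere. □

Two more lemmas are needed for §3.

**Lemma 5.2**

Let $F\in\mathbf F$.

(i) Suppose that $(0,t]$ contains a minimizer of $R$, and that a block at age $t$ has $\sup_{[0,t]}|\hat F-F|\le\gamma$. Then $\sup_{[0,t]}|\hat\Delta-\Delta|\le K_0\gamma$.

(ii) With probability at least $1-2e^{-2L_2}\log_2n$, the fall-back rule has regret $O(\sqrt{nL_2})$ on its first $n$ units. The implied constant does not depend on $F$.

*Proof:* Put $\hat\rho=\rho(\hat F)$ and $d=(c+Kb)\gamma$. For $0\le\rho\le K$, the functions $C_2+c\hat F-\rho\hat\mu$ and $C_2+cF-\rho\mu$ differ by at most $d$ on $[0,t]$.

At a minimizer $t^*\le t$ of $R$, we have $\mu(t^*)\ge C_2/K$ and
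$$0\le\hat\Delta(t^*)\le(R^*-\hat\rho)\mu(t^*)+d .$$
So $\hat\rho-R^*\le dK/C_2$. If $\hat\rho<R^*$, then $\hat\Delta(s)=0$ at some $s$, where necessarily $\hat\mu(s)\ge C_2/K$. At that point,
$$0\ge\Delta(s)-d+(R^*-\hat\rho)\hat\mu(s).$$
Thus $|\hat\rho-R^*|\le dK/C_2$ in all cases, and (i) follows.

For (ii), by Massart's inequality, with the stated probability $|\hat F-F|\le\gamma(2^j)$ in each round with $2^j\le n$. Part (i) then shows inductively that $b_{j+1}\ge t^*$ and $\Delta(b_{j+1})\le2K_0\gamma(2^j)$. The regret is at most $2C_1+\sum_{2^j\le n}2^{j+2}K_0\gamma(2^j)=O(\sqrt{nL_2})$. □

**Lemma 5.3**

Consider a probe $(t,N)$ under any $F$, and put $W(s)=\int_{[t,s)}dF(y)/N(y-t)$.

(i) With probability at least $1-|\Lambda|e^{-L_1}$, we have $Q(s)\le F(s)-F(t)$ for all $s\in[t,b]$.

(ii) Let $\zeta,x>0$. With probability at least $1-|\Lambda|e^{-x}$, for all $s\in[t,b]$ and $\lambda\in\Lambda$,
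$$F(s)-F(t)-Q(s)\le\frac{(1+\zeta)\lambda W(s)}2+\frac{L_1+x/\zeta}\lambda. \tag{5.5}$$

*Proof:* By Poisson thinning, $\Pi$ is a Poisson process with intensity $N(y-t)\,dF(y)$. Fix $\lambda$, and let $g(y)=\log(1+\lambda/N(y-t))$. With integrals over $[t,s)$, both
$$\exp\Big\{\int g\,d\Pi-\lambda(F(s)-F(t))\Big\}\quad\text{and}\quad\exp\Big\{-\zeta\int g\,d\Pi+\int(1-e^{-\zeta g})N(y-t)\,dF(y)\Big\}$$
are left-continuous martingales in $s$ with mean one. Apply Ville's inequality to each, and take a union over $\Lambda$. The first martingale gives (i). The second gives (ii), because $1-(1+y)^{-\zeta}\ge\zeta y-\zeta(1+\zeta)y^2/2$ for $y\ge0$. □

**Proof of Theorem 3.1**

All bounds in this proof are uniform over $F\in\mathbf F$. Imagine the schedule run on $X_1,X_2,\dots$ without the monitor, for as long as it is defined. The procedure agrees with it for the first $T$ units, where $T$ is the switching time, or $n$ if there is no switch.

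The schedule has $O(\log n)$ blocks and probes, and $|\Lambda|=O(\omega\log n)$. Apply Massart's inequality and Lemma 5.3(i) to each of them, conditionally on the past. Outside an event of probability
$$O\big(e^{-2L_2}\log n+e^{-L_1}\omega\log^2n\big)=o(\delta),$$
all their lower bounds are valid. Then $\rho_i\le R^*$ for all $i\le T$, and so
$$\sum_{l<T}(Y_l-R^*Z_l)\le A_{T-1}\le(1-\eta)B .$$

The variables $Y_l-R^*Z_l-\Delta(\tau_l)$ are martingale differences with range at most $C_1+Kb$. Outside a further event of probability $o(\delta)$, we therefore have
$$D_T\le(1-\eta)B+C_1+O(\sqrt{nL_2}).$$
The lifetimes after $T$ are independent of the past. By Lemma 5.2(ii), they add $O(\sqrt{nL_2})$ to the regret, except with probability $o(\delta)$. Since $\sqrt{nL_2}=O(\sqrt\xi B)=o(\eta B)$, we obtain $P_F(D_n>B)=o(\delta)$. □

**Proof of Theorem 3.2**

Fix $F$, regular of order $r$. Implied constants may depend on $F$, but not on $n$, $j$ or the sample. Write $\gamma_j=\gamma(m_j)$, and note that $L_2=O(L)$ and $L_1=(1+o(\eta))L$.

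We analyze the unmonitored schedule, and show in part 4 that the monitor does not intervene. Let $\Omega$ be the event on which the following hold.

(a) Each block of size $m$ has $\sup|\hat F-F|\le\sqrt{2\log n/m}\le\gamma(m)$.

(b) Whenever $t_j$ lies in a fixed small neighborhood of $\phi$, $|\hat f_j-f(t_j)|\le K_1h_j^r$.

(c) Each coarse probe satisfies (5.5) with $\zeta=1$ and $x=L_2$.

(d) The number of units in each probe is at most $1+\eta$ times its conditional mean, plus $\omega L_2$. Its regret is at most $1+\eta$ times its conditional mean, plus $C_1\omega L_2$.

(e) The first $n$ partial sums of $Y_l-R^*Z_l-\Delta(\tau_l)$ and of $Z_l-\mu(\tau_l)$ are at most $K_1\sqrt{nL}$ in absolute value.

For a sufficiently large constant $K_1$,
$$P(\Omega^c)=O(n^{-2}). \tag{5.6}$$
Indeed, (a), (c) and (e) follow from the inequalities already quoted. For (b), the bias is $O(h_j^r)$ by Taylor's theorem, and Bernstein's inequality applies with $\log n/(m_jh_j)=h_j^{2r}$. For (d), use the Poisson exponential formula, Markov's inequality, and $e^{\eta g}-1\le\eta(1+\eta)g$ for $0\le g\le1$.

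Until the last part of the proof, we work on $\Omega$ and take $n$ large.

*1. Locating the optimum.* We have $\gamma_0=O(\epsilon^{1/8})$. Lemma 5.2(i) and (5.1) give $|t_1-\phi|=O(\epsilon^{1/16})$. Consequently
$$|\hat a-a|+|\hat f-f(\phi)|=O(q+\epsilon^{1/8}/q^2)=O(\epsilon^{1/32}).$$

The function $H=cf-RS$ is continuously differentiable near $\phi$, with $H(\phi)=0$ and $H'(\phi)=2a$. By (a) and (b), the expression in braces in (3.2) is $H(t_j)+O(h_j^r)$ when $t_j$ is near $\phi$. In that case $|t_{j+1}-\phi|\le|t_j-\phi|/4+O(h_j^r)$. By induction, all the $t_j$ stay near $\phi$, the schedule is defined throughout, and
$$(t_j-\phi)^2=O(16^{-j}\epsilon^{1/8}+h_j^{2r})=O(\gamma_j). \tag{5.7}$$

From the definitions, $\gamma_j=O(\sqrt\xi\,\alpha_j)$ and $\alpha_J\asymp\omega^4\epsilon$. Hence
$$\gamma_j+(t_j-\phi)^2=o(\eta\alpha_j),\qquad \gamma_J=o(\eta\epsilon). \tag{5.8}$$
Since $n\le2\omega^8m_J$, (5.7) also gives
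$$m_0+\sum_{j=1}^Jm_j(t_j-\phi)^2+n(t_J-\phi)^2=O\big(\omega^8\{m_0+n^{1/(2r+1)}\log n\}\big)=O(\omega^8\xi\Theta)=o(\Theta). \tag{5.9}$$
Thus the blocks and the final run at $t_J$ have total regret $o(\Theta)$. Because $\Theta/n\le\epsilon^{3/2}$, we also obtain $|t_J-\phi|=O(\epsilon^{3/4})$.

*2. The cost and size of the probes.* Consider a coarse probe of accuracy $\alpha$ at a point $t$ with $(t-\phi)^2\le\alpha$. By (5.1), its mean regret is at most
$$a_1\int_0^\infty(s+\sqrt\alpha)^2\,3\omega L(s+\sqrt\alpha)^{-4}\,ds=3a_1\omega L/\sqrt\alpha .$$
Now $\sum_j\alpha_j^{-1/2}=O(\log n+\omega^{-2}\epsilon^{-1/2})$. By (d), the probes of Steps $1,\dots,J$ have total regret $o(\Theta)$. The reserve probe, if used, has regret $O(\omega\Theta)$.

For the fine probe, Lemma 5.1 gives
$$\int s^2\,(-dN^\sharp)=\int2sN^\sharp(s)\,ds\le(1+o(1))M\ell^2\kappa/2 .$$
Also $N^\sharp(0)(t_J-\phi)^2=O(\omega L)=o(\Theta)$. For fixed small $d>0$, the mean number of its units with $U>d$ is $N^\sharp(d)=O(L/d^3)=o(\Theta)$. Each other unit has excess cost at most $(a+O(d))(U+|t_J-\phi|)^2$. Apply Minkowski's inequality and (d), and let $d$ decrease to zero. The regret of the fine probe is then at most
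$$(1+o(1))\,a\ell^2M\kappa/2=(\Gamma(F)+o(1))\Theta. \tag{5.10}$$

The probe of Step $j$ has mean size $\omega L\alpha_j^{-3/2}\le\omega L+\omega\xi m_j=o(m_j)$. The closing probes have mean size $O(\omega L\epsilon^{-3/2})=o(m_J)$. By (d), only $O(m_j)$ units are used up to the end of Step $j+1$, and only $O(m_J)=O(n\omega^{-8})$ are used before the final run.

*3. The accuracy of the coarse probes.* Let $G:[0,b]\to[0,1]$ satisfy $F-G\le w$, where $w\ge0$, and let $y>0$. Then
$$\{R^*-\rho(G)\}\mu(\phi)\le y \tag{5.11}$$
provided that
$$\Delta(s)+y\,\frac{\mu(s)}{\mu(\phi)}-cw(s)-K\int_0^sw\ \ge\ 0\qquad(0<s\le b). \tag{5.12}$$
To see this, put $\rho'=R^*-y/\mu(\phi)$, which we may suppose positive. The left side of (5.12) is a lower bound for $C_2+cG(s)-\rho'\int_0^s(1-G)$, so $\rho(G)\ge\rho'$.

Take a coarse probe at $t=t_j$, of accuracy $\alpha=\alpha_j$, or the reserve probe, for which $t=t_J$ and $\alpha=\epsilon$. Since $f$ is bounded near $\phi$, $F(t+d)-F(t)=O(d)$ for all $d\ge0$. Hence
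$$W(t+d)=O\{(d+\sqrt\alpha)^4/(\omega L)\}.$$
Choose $\lambda\in\Lambda$ within a factor 2 of $\sqrt\omega L/(d+\sqrt\alpha)^2$; this number lies in $[1,n]$. The right side of (5.5) is then $O(\sqrt\eta\,(d+\sqrt\alpha)^2)$. Using (a) and (5.8), we see that from the end of this probe onwards,
$$F(s)-G_i(s)\le K_2\sqrt\eta\,\{(s-\phi)_+^2+\alpha\},\qquad 0\le s\le b. \tag{5.13}$$

Take the right side as $w$, and take $y=\eta^{1/3}\alpha$. Since $\mu(s)\ge\mu(\phi)-|s-\phi|$, the left side of (5.12) is at least
$$\tfrac12a_0(s-\phi)^2-\frac{y|s-\phi|}{\mu(\phi)}+y-O(\sqrt\eta\,\alpha)\ \ge\ y-O(y^2)-O(\sqrt\eta\,\alpha)\ \ge\ 0 .$$
Therefore, from the end of the probe onwards,
$$(R^*-\rho_i)\mu(\phi)\le\eta^{1/3}\alpha. \tag{5.14}$$

*4. The monitor does not intervene.* Write
$$A_i=\sum_{l\le i}(Y_l-R^*Z_l)+(R^*-\rho_i)\sum_{l\le i}Z_l .$$
By (e) and parts 1 and 2, the first term is $O(\omega\Theta+\sqrt{nL})=o(\eta B)$.

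During Steps 0 and 1, the second term is at most $O(m_0)=o(B)$. During Step $j+1$, or during the closing probes if $j=J$, it is at most $O(m_j\alpha_j)=O(\omega^{-4}B)$ by (5.14).

It remains to consider the final run. For $\rho_i\le R^*$, part 1 shows that the left side of (3.4) equals
$$(1+o(\eta))(R^*-\rho_i)\mu(\phi)+o(\eta\epsilon). \tag{5.15}$$
So if (3.4) holds, then $(R^*-\rho_i)\mu(\phi)\le(1-2\eta)\epsilon$; for $\rho_i>R^*$ this is trivial. If (3.4) fails, the same bound holds after the reserve probe, by (5.14). Moreover, (e) and parts 1 and 2 give $\sum_{l\le n}Z_l\le(1+o(\eta))\,n\mu(\phi)$. Thus, throughout the final run,
$$A_i\le(1-2\eta+o(\eta))B<(1-\eta)B .$$
Hence on $\Omega$ the procedure follows the schedule to the end.

*5. The reserve probe is rarely used.* Let $\Omega^\sharp$ be the event that the fine probe satisfies (5.5) with $\zeta=\eta$ and $x=\eta^2L$. By Lemma 5.3, A1 and $\omega\le\log\log n$,
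$$P(\Omega\setminus\Omega^\sharp)\le|\Lambda|e^{-\eta^2L}=o(\eta). \tag{5.16}$$
We show that (3.4) holds on $\Omega\cap\Omega^\sharp$.

Put $d_n=\omega^3\sqrt\epsilon$. For $0\le d\le2d_n$, set $x=d/\hat\ell$. Lemma 5.1 gives $\eta x+V(x)\le(1+\eta)(1+x^2)^2$, and so
$$W(t_J+d)\le(1+o(\eta))\frac{f(\phi)\hat\ell\,\{\eta x+V(x)\}}{(1+\sqrt\eta)\hat M}\le\frac{1+O(\eta)}{1+\sqrt\eta}\cdot\frac{(\epsilon+\hat ad^2)^2}{2c^2L}.$$
Insert this bound in (5.5). The minimizing $\lambda$ is of order $L/(\epsilon+d^2)$, and some member of $\Lambda$ lies within a factor $1+\eta$ of it. We obtain
$$c\{F(t_J+d)-F(t_J)-Q(t_J+d)\}\le\frac{1+O(\eta)}{\sqrt{1+\sqrt\eta}}\,(\epsilon+\hat ad^2).$$

Recall that $\gamma_J=o(\eta\epsilon)$, $|t_J-\phi|=O(\epsilon^{3/4})$ and $\alpha_J=o(d_n^2)$. Combining the last bound with (a) and (5.13), after the fine probe we have $F-G_i\le w$, where
$$w(s)=\begin{cases}2\gamma_J,&s\le t_J,\\ c^{-1}(1-\sqrt\eta/3)\{\epsilon+a(s-\phi)^2\},&t_J<s\le\phi+d_n,\\ 2K_2\sqrt\eta\,(s-\phi)^2,&s>\phi+d_n.\end{cases}$$
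Note that $\int_0^{\phi+d_n}w=O(\gamma_J+d_n^3)=o(\eta\epsilon)$.

We verify (5.12) with $y=(1-4\eta)\epsilon$. If $|s-\phi|>d_n$, then $w(s)$ and $\int_0^sw$ are uniformly $o((s-\phi)^2)$, so (5.12) follows from (5.1). If $|s-\phi|\le d_n$, then
$$\Delta(s)=a(s-\phi)^2+o(\eta\epsilon),\qquad \mu(s)/\mu(\phi)=1+o(\eta).$$
The left side of (5.12) is then at least $\{\sqrt\eta/3-4\eta-o(\eta)\}\epsilon$, which is positive.

Thus $(R^*-\rho_i)\mu(\phi)\le(1-4\eta)\epsilon$. The left side of (3.4) is decreasing in $\rho_i$, so (5.15) shows that (3.4) holds.

*6. Conclusion.* By (5.9), (5.10) and parts 2, 4 and 5, the regret is at most $(\Gamma(F)+o(1))\Theta$ on $\Omega\cap\Omega^\sharp$. It is $O(\omega\Theta)$ on $\Omega\setminus\Omega^\sharp$, and at most $C_1n$ on $\Omega^c$. Therefore (5.6) and (5.16) give
$$E_FD_n\le(\Gamma(F)+o(1))\Theta .$$
Assumptions A1 and A2 imply the hypotheses of Theorem 2.1, which with Theorem 3.1 supplies the reverse inequality. □

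**Proof of Corollary 3.3**

By Markov's inequality, the policies in (i) are $(e^2An^\beta,e^{-2})$-safe, and Theorem 2.1 applies with $L=2$. For (ii), take $B=n^\beta\log n$ and $\delta=1/n$. Then A1–A3 hold. Apply Theorems 3.1 and 3.2, noting that safety implies $E_FD_n\le B+C_1n\delta$. □

Finally, suppose that lifetimes are revealed in full. Omit all probes and the check (3.4), and use each block's lower bound on the whole of $[0,b]$. The proof of safety is unchanged. On $\Omega$ we have $F-G_i\le2\gamma_j$ after block $j$. By (5.8), this gives (5.13) with $\alpha=\alpha_j$, and with $\alpha=\epsilon$ after block $J$. Part 4 applies as before, and only the regret in (5.9) remains. The expected regret is therefore $o(\Theta)$, as claimed in §3.
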